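\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vx}{\bm x}
\newcommand{\Tv}{T_{\rm vr}}
\newcommand{\Th}{T_{\rm hi}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}

\title{Lower Complexity Bounds for Finite-Sum Optimization\\ with Unrestricted Algorithms in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
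\maketitle

\begin{abstract}
We study how many gradient and proximal queries are needed to minimize an average of $n$ strongly convex quadratics on $\R^d$, each with condition number at most $\kappa$. Let $\ell$ be the logarithm of the required reduction in the objective gap. For $\kappa\ge n/2+1$, Xie, Luo and Zhang proved the lower bound $\Omega((n+\sqrt{n\kappa})\ell)$ for linear-span algorithms that sample components independently. We prove it for all randomized algorithms, on quadratics whose dimension is linear in the bound. More generally, for all $n,\kappa\ge2$ and every $d$, we prove the lower bound
\[
\Omega\left(n+\min\left\{\frac{n\ell}{\log(1+\sqrt{n/\kappa})},\ \ d+\frac{n\ell}{\log(2+n\ell/d)},\ \ nd\right\}\right).
\]
We match it up to a constant factor and an additive $O(n\log^4(n\kappa))$ queries. The lower bounds hide a Haar unitary matrix in a component and track determinants whose logarithms are subharmonic in each oracle answer.
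\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{prob}
\min_{\vx\in\R^d} f(\vx)=\frac1n\sum_{i=1}^n f_i(\vx),
\end{equation}
in which each component is $L$-smooth and $\mu$-strongly convex, and put $\kappa=L/\mu$. A query $(\vx,i,\gamma)$ to the proximal incremental first-order oracle (PIFO), with $\gamma>0$, returns
\[
f_i(\vx),\qquad \nabla f_i(\vx),\qquad
\prox^\gamma_{f_i}(\vx)=\arg\min_{\bm u}\Big\{f_i(\bm u)+\frac1{2\gamma}\|\bm u-\vx\|^2\Big\}.
\]
Given that $f(0)-f^*\le\Delta$, where $f^*=\min f$, the task is to find $\hat\vx$ with $f(\hat\vx)-f^*\le\eps$. We write $\ell=\log(\Delta/\eps)$.

Variance reduction solves this problem at a cost independent of $d$. Katyusha \cite{AZ} uses $O((n+\sqrt{n\kappa})\ell)$ gradients, and Point-SAGA \cite{Def} has the same rate for the distance to the minimizer. For $\kappa\le n$, Hannah et al.\ \cite{HLOY} showed that SVRG needs only $O(n+n\ell/(1+\log(n/\kappa)))$ gradients.

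Lower bounds that use quadratic components have restricted the algorithm. It is deterministic in \cite{AB}, obeys a span condition in \cite{LZ}, and is oblivious in \cite{AS,HLOY}. Xie, Luo and Zhang \cite[Theorem 3.1]{XLZ} proved the PIFO bound $\Omega((n+\sqrt{n\kappa})\ell)$ for $\kappa\ge n/2+1$, with quadratics in dimension $O(\sqrt{\kappa/n}\,\ell)$. Their algorithms stay in the span of earlier answers and draw indices independently from a fixed distribution. The extension in \cite{HXZ} also allows occasional full gradients. Woodworth and Srebro \cite{WS} treat all randomized algorithms, but their functions are not quadratic and their dimension is polynomial in $1/\eps$. Recent bounds for unrestricted algorithms also cover nonconvex and Polyak--{\L}ojasiewicz sums \cite{PTJ}.

Unrestricted algorithms are difficult to handle even on a single quadratic. Braverman et al.\ \cite{BHSW} proved that $\sqrt\kappa/\mathrm{polylog}\,\kappa$ gradients are necessary. The bound $\Omega(\sqrt\kappa\,\ell)$ is due to Derezi\'nski, Epperly and Meyer \cite{DEM}. Shamir \cite{Sh} proves it in dimension $O(T^2)$, where $T$ is the number of queries; see also \cite{CEMMU}. These last arguments reduce the algorithm to a block Krylov method, which generates about $T^2$ vectors.

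This leaves two questions. Does the theorem of \cite{XLZ} hold on quadratics when the algorithm is unrestricted? If so, in which dimensions, and what replaces it in smaller ones?

We show that it holds as soon as $d\ge\sqrt{n\kappa}\,\ell$. We also determine the complexity in every dimension, up to a constant factor and $O(\log^4(n\kappa))$ additional passes over the components. Table~\ref{tab} compares the lower bounds. Our proofs use neither a Krylov reduction nor near-orthogonality of the queries to hidden directions. They bound the expected change of a log-determinant under an arbitrary query, and they remain valid after a constant fraction of the space has been explored.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|c|c|}
\hline
 & Algorithms & Quadratic & Lower bound & Dimension\\\hline
\cite{XLZ} & span, i.i.d.\ indices & yes & $\sqrt{n\kappa}\,\ell$ & $O(\sqrt{\kappa/n}\,\ell)$\\\hline
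\cite{WS} & all & no & $n+\sqrt{n\kappa}\,(\ell-\frac12\log\frac\kappa n)$ & $\tilde O(n\kappa/\eps)$\\\hline
\cite{Sh} & all; $n=1$, no prox & yes & $\sqrt\kappa\,\ell$ & $O(\kappa\ell^2)$\\\hline
Theorem \ref{thm:one} & all & yes & $\sqrt{n\kappa}\,\ell$ & $O(\sqrt{n\kappa}\,\ell)$\\\hline
Theorem \ref{thm:two} & all & yes & $\Psi$ in \eqref{eq:psi} & every $d$\\\hline
\end{tabular}
\caption{Lower bounds up to constant factors. The first row assumes $\kappa\ge n/2+1$ and the second $\kappa>161n$. The last two hold for all $\kappa\ge2$.}\label{tab}
\end{table}

\section{An Analysis Framework for Unrestricted Algorithms}\label{sec:frame}

Throughout, $n\ge2$, $d\ge1$, $\kappa\ge2$ and $0<\eps\le\Delta/8$, so that $\ell>2$. All implied constants are absolute. Lemmas \ref{lem:chain} and \ref{lem:vol} are proved in Appendix~\ref{app:A}.

\begin{defn}
An \emph{instance} consists of functions $f_i(\vx)=\frac12\vx^\top A_i\vx-b_i^\top\vx$ on $\R^d$ with $\mu I\preceq A_i\preceq LI$ and $f(0)-f^*\le\Delta$. An \emph{algorithm} chooses its queries and its output $\hat\vx$ as measurable functions of a random seed and the earlier answers. It may depend on $n,d,L,\mu,\Delta,\eps$. Let $T^*$ be the least $T$ for which some algorithm always makes at most $T$ PIFO queries and, on every instance, achieves $f(\hat\vx)-f^*\le\eps$ with probability at least $2/3$.
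\end{defn}

Our instances are real, but we describe them using $\C^m\cong\R^{2m}$. Let $U$ be a Haar-distributed $m\times m$ unitary matrix. For a matrix $V$, write $V^\perp$ for the orthogonal complement of its range.

\begin{defn}
An \emph{exploration} of $U$ of length $s<m$ is a deterministic adaptive procedure that builds matrices $V_t=[v_1,\dots,v_t]$ and $Z_t=UV_t=[z_1,\dots,z_t]$ with orthonormal columns, for $t\le s$. A \emph{forward step} chooses a unit vector $v_{t+1}\in V_t^\perp$ and receives $z_{t+1}=Uv_{t+1}$. A \emph{backward step} chooses a unit vector $z_{t+1}\in Z_t^\perp$ and receives $v_{t+1}=U^*z_{t+1}$.
\end{defn}

Any $s$ adaptive products with $U$ or $U^*$ can be computed by an exploration of length $s$. To do so, orthogonalize each input against the known columns, and take an arbitrary step if nothing remains. Every input to $U$ then lies in $\ran V_s$, and every input to $U^*$ lies in $\ran Z_s$.

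By invariance of Haar measure and induction on $t$, given $(V_t,Z_t)$ the restriction of $U$ to $V_t^\perp$ is a uniformly random isometry onto $Z_t^\perp$. The real version of this standard fact is used in \cite{Sh}. Consequently, given the past, \emph{the received vector is uniform on the unit sphere of $Z_t^\perp$ in a forward step, and of $V_t^\perp$ in a backward step}. In particular, multiplying it by a uniform phase does not change its law.

The first lemma takes the place of the zero-chain property in span-based proofs.

\begin{lemma}\label{lem:chain}
Let $e\in\C^m$ be a unit vector, $P_e=I-ee^*$ and $0<\rho<1$. For every exploration of length $s\le m-2$ there is a random variable $\Phi\in[0,1]$ with
\[
\E\log\Phi^{-2}\le 2s\log\frac1\rho+\frac{2s}{m-s-1}
\]
such that, almost surely,
\[
\|P_e(x-\rho Ux)\|^2\ge(1-\rho^2)\,\Phi^2\,|e^*x|^2\qquad\text{for all }x\in\ran V_s .
\]
\end{lemma}

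The second lemma gives a cruder rate, but allows $U$ to be a small part of a large known matrix.

\begin{lemma}\label{lem:vol}
Fix a unit vector $b\in\C^{2m}$, a matrix $C\in\C^{m\times m}$ with $\sigma_{\min}(C)\ge1$, and $a\ge2(\|C\|+1)$. For an exploration of length $s\le m/5$, put
\[
A=\begin{pmatrix}aI&-(C+U)\\-(C+U)^*&aI\end{pmatrix},\qquad
\Phi=\dist\big(b,\ A(\ran Z_s\times\ran V_s)\big).
\]
Then $\Phi\le1$ and $\E\log\Phi^{-2}\le4s\log(3a)$.
\end{lemma}

We now pass from one matrix to a finite sum. When $4mK\le d$, split $\vx\in\R^d$ into $K$ blocks $(x_j,y_j)\in\C^m\times\C^m$ and a remainder $w$. A component is \emph{hidden in block $j$} if $f_i=h_i\circ O_i$, where $h_i$ is a fixed quadratic and the orthogonal map $O_i$ replaces $y_j$ by $U_iy_j$ and fixes the other coordinates. The $U_i$ are independent Haar unitaries, and all components that are not hidden are deterministic. We have
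\[
\nabla f_i(\vx)=O_i^\top\nabla h_i(O_i\vx),\qquad
\prox^\gamma_{f_i}(\vx)=O_i^\top\prox^\gamma_{h_i}(O_i\vx).
\]
So three products with $U_i$ or $U_i^*$ answer any PIFO query to $f_i$.

\begin{lemma}\label{lem:base}
Consider a random instance with $k$ hidden components in each of $K$ blocks, where $Kk\ge n/4$. Suppose that $f-f^*\ge\sum_{j=1}^K\err_j$ for nonnegative functions $\err_j$, and let $s\ge2$ be an integer. Assume that
\begin{equation}\label{eq:hyp}
\E_{U_i}\log^+\frac{\Delta}{3K\err_j(\hat\vx)}\le\frac{\ell}{80}
\end{equation}
whenever $f_i$ is hidden in block $j$, the other unitaries are fixed, and $\hat\vx$ is computed deterministically from at most $s-2$ adaptive products with $U_i$ or $U_i^*$. Then $T^*\ge ns/96$.
\end{lemma}

\begin{proof}
Put $t=\lfloor(s-2)/3\rfloor$, so that $t+1\ge s/6$. Take an algorithm with at most $Kk(t+1)/4$ queries and fix its seed. In every run, at most $Kk/4$ hidden components are queried more than $t$ times.

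Let $\hat\vx^{(i)}$ be the output if $f_i$ is queried at most $t$ times, and $0$ otherwise. Given the other unitaries, this point can be computed from $3t\le s-2$ products. Call a component $i$ hidden in block $j$ \emph{lucky} if $\err_j(\hat\vx^{(i)})<2\eps/K$. Since $\ell\ge\log8$, we have $\log(\Delta/(6\eps))\ge\ell/8$. By \eqref{eq:hyp} and Markov's inequality, each hidden component is lucky with probability at most $1/10$.

Hence, with probability at least $3/5$, fewer than $Kk/4$ are lucky. On that event more than $Kk/2$ hidden components are not lucky and are queried at most $t$ times. They occupy more than $K/2$ blocks, each with $\err_j(\hat\vx)\ge2\eps/K$, so the algorithm fails. Averaging over the seed gives an instance on which it fails with probability at least $3/5$. Thus $T^*>Kk(t+1)/4\ge ns/96$.
\end{proof}

\section{Main Results}

Define
\begin{equation}\label{eq:psi}
\Tv=\frac{n\ell}{\log(1+\sqrt{n/\kappa})},\qquad
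\Th=\frac{n\ell}{\log(2+n\ell/d)},\qquad
\Psi=n+\min\{\Tv,\ d+\Th,\ nd\}.
\end{equation}
Always $\Tv\ge\sqrt{n\kappa}\,\ell$, and the two have the same order when $\kappa\ge n/2$. The results of \cite{AZ,HLOY} quoted above give $T^*=O(n+\Tv)$. We begin with the dimensions in which this is optimal.

\begin{thm}\label{thm:one}
We have $T^*=\Omega(n+\min\{\Tv,d\})$, even if the instances are required to satisfy $f(0)-f^*=\Delta$. In particular, if $\kappa\ge n/2+1$ and $d\ge\sqrt{n\kappa}\log(\Delta/\eps)$, every randomized algorithm needs
\[
\Omega\big((n+\sqrt{n\kappa})\log(\Delta/\eps)\big)
\]
PIFO queries on quadratic instances.
\end{thm}

\begin{remark}
An algorithm with expected error at most $\eps$ has error at most $3\eps$ with probability at least $2/3$. So the theorem also holds for expected error when $\eps\le\Delta/24$, which includes the range $\eps\le0.00327\Delta$ of \cite[Theorem 3.1]{XLZ}. It removes both restrictions that theorem places on the algorithm.

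With $n=2$, two queries give a gradient of $f$. Hence minimizing a single quadratic takes $\Omega(\min\{d,\sqrt\kappa\,\ell\})$ gradient queries, which conjugate gradients attains. This reduces the dimension in \cite{Sh} from quadratic to linear in the number of queries.
\end{remark}

At high accuracy, many more than $d$ queries can be necessary.

\begin{thm}\label{thm:two}
In every dimension, $T^*=\Omega(\Psi)$.
\end{thm}

The next theorem shows that all three terms in the minimum have the right form.

\begin{thm}\label{thm:upper}
In every dimension, $T^*=O(\Psi+n\log^4(n\kappa))$. Hence $T^*=\Theta(\Psi)$ whenever $\Psi\ge n\log^4(n\kappa)$.
\end{thm}

The new part of Theorem~\ref{thm:upper} is an algorithm with $O(d+\Th+n\log^4(n\kappa))$ queries, given in Appendix~\ref{app:C}. No logarithm multiplies $d$ in this bound. This lets us locate the dimension at which variance reduction becomes optimal.

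\begin{cor}\label{cor:dim}
Let $\kappa\ge n/2+1$ and $T_0=\sqrt{n\kappa}\,\ell$. If $d\ge T_0$, then $T^*=\Theta(T_0)$. If $d\le T_0$, then
\[
T^*=O\left(\frac{T_0}{\log(2+T_0/d)}+n\log^4\kappa\right).
\]
\end{cor}

\begin{remark}
When $n\log^4\kappa=o(T_0)$, the bound $\Omega(T_0)$ therefore holds on quadratics if and only if $d=\Omega(T_0)$. In particular, the smaller dimension of \cite{XLZ} cannot be kept for unrestricted algorithms. For example, take $\kappa=n^3$ and $\Delta/\eps$ a large constant. Their algorithms need $\Omega(n^2)$ queries in dimension $O(n)$, whereas $T^*=O(n\log^4n)$ there.
\end{remark}

Finally, we drop strong convexity.

\begin{cor}\label{cor:convex}
Let $\eps\le LB^2/32$. On averages of $n$ convex $L$-smooth quadratics on $\R^d$ with a minimizer of norm at most $B$, every randomized algorithm needs $\Omega(n+\min\{d,B\sqrt{nL/\eps}\})$ PIFO queries to reach error $\eps$ with probability $2/3$.
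\end{cor}

\section{Constructions in the Proofs of the Main Theorems}

The term $n$ comes from a familiar construction; compare \cite{AS,XLZ}.

\begin{lemma}\label{lem:n}
We have $T^*\ge n/3$, even for instances with $f(0)-f^*=\Delta$.
\end{lemma}

\begin{proof}
Start with every component equal to $\frac\mu2\|\vx\|^2$. Subtract $\sigma n\sqrt{2\mu\Delta}\,\bm e_1^\top\vx$ from one uniformly chosen component, where $\sigma$ is a uniform sign. The initial gap is $\Delta$, and every point with $\sigma\bm e_1^\top\vx\le0$ has error at least $\Delta$. Fix the seed of an algorithm with $T$ queries and run it on the unmodified components. With probability at least $1-T/n$ this run avoids the chosen index. The true run then has the same output, which fails for at least one sign. So $(1-T/n)/2\le1/3$.
\end{proof}

\subsection{Large-Dimensional Case}

Following Woodworth and Srebro \cite{WS}, we assign pairs of components to orthogonal blocks. The rate $q$ and the boundary weight $1-q$ below are those of the chain in \cite{XLZ}. We replace the shift along that chain by a random unitary.

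\begin{defn}\label{def:one}
Let $K=\lfloor n/2\rfloor$ and $m=\lfloor d/(4K)\rfloor$, and assume $m\ge1$. Fix a unit vector $e\in\C^m$. Define $q\in(0,1)$ and $\beta>0$ by
\[
\frac{(1-q)^2}{q}=\frac{2n}{\kappa-1},\qquad \frac{(L-\mu)(1-q)\beta^2}{4qn}=\frac\Delta K .
\]
For $1\le j\le K$, let
\begin{align*}
f_{j}(\vx)&=\frac{L-\mu}4\Big(\|P_e(x_j-U_jy_j)\|^2+(1-q)|e^*U_jy_j|^2\Big)+\frac\mu2\|\vx\|^2,\\
f_{K+j}(\vx)&=\frac{L-\mu}4\Big(\|x_j-y_j\|^2-\frac{2(1-q)\beta}q\re e^*x_j\Big)+\frac\mu2\|\vx\|^2 .
\end{align*}
If $n$ is odd, let $f_n(\vx)=\frac\mu2\|\vx\|^2$.
\end{defn}

\begin{prop}\label{prop:one}
These functions form an instance with $f(0)-f^*=\Delta$, and $f_j$ is hidden in block $j$ for $j\le K$. Moreover, $f-f^*=\sum_j\err_j+\frac\mu2\|w\|^2$, where $\err_j=\Delta G_j/(K(1-q)\beta^2)$ and
\[
G_j=\|y_j-qx_j\|^2+\|P_e(x_j-qU_jy_j)\|^2+(1-q)|e^*x_j-\beta|^2 .
\]
\end{prop}

\begin{proof}
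The quadratic part of each bracket lies between $0$ and $2(\|x_j\|^2+\|y_j\|^2)$. So every Hessian lies between $\mu I$ and $LI$. Since $\|y_j\|=\|U_jy_j\|$, the component $f_j$ is hidden.

Drop the index $j$ and apply the identity
\[
\|a-qb\|^2=q\|a-b\|^2+(1-q)\|a\|^2-q(1-q)\|b\|^2
\]
to the first two terms of $G$. This gives
\begin{align*}
G={}&q\big(\|x-y\|^2+\|P_e(x-Uy)\|^2+(1-q)|e^*Uy|^2\big)\\
&+(1-q)^2(\|x\|^2+\|y\|^2)-2(1-q)\beta\re e^*x+(1-q)\beta^2 .
\end{align*}
By the choice of $q$ and $\beta$, it follows that $f=\sum_j\err_j+\frac\mu2\|w\|^2-\Delta$. Finally, $G$ vanishes at $x=\beta(I-q^2P_eU)^{-1}e$, $y=qx$. Hence $f^*=-\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $s=\lfloor\min\{\Tv,d\}/(2560n)\rfloor$. If $s<2$, Lemma~\ref{lem:n} suffices. Otherwise $m\ge1280s$, and we verify \eqref{eq:hyp} for Definition~\ref{def:one}, with $k=1$.

Let $(x,y)$ be block $j$ of a point computed from $s-2$ products with $U=U_j$ or $U^*$. One more product ensures $x\in\ran V_s$. We have
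\[
P_e(x-q^2Ux)=P_e(x-qUy)+qP_eU(y-qx).
\]
Cauchy--Schwarz and Lemma~\ref{lem:chain} with $\rho=q^2$ give
\[
\|y-qx\|^2+\|P_e(x-qUy)\|^2\ge\frac{1-q^4}{1+q^2}\Phi^2|e^*x|^2\ge(1-q)\Phi^2|e^*x|^2 .
\]
Since $\Phi\le1$ and $|e^*x|^2+|e^*x-\beta|^2\ge\beta^2/2$, we obtain $\err_j\ge\Delta\Phi^2/(2K)$.

Next, $q^{-1/2}-q^{1/2}=\sqrt{2n/(\kappa-1)}\le2\sqrt{n/\kappa}$. Thus $q^{-1/2}\le(1+\sqrt{n/\kappa})^2$, that is, $\log(1/q)\le4n\ell/\Tv$. The left side of \eqref{eq:hyp} is therefore at most
\[
\E\log\Phi^{-2}\le4s\log\frac1q+\frac{2s}{m-s-1}\le\frac\ell{160}+\frac2{1278}\le\frac\ell{80}.
\]
Lemmas \ref{lem:base} and \ref{lem:n} complete the proof. Both were applied to instances with initial gap exactly $\Delta$.
\end{proof}

\subsection{High-Accuracy Case}

To force more than $d$ queries, we let many components share a block. One insufficiently explored component then keeps the whole block inaccurate.

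\begin{defn}\label{def:two}
Let $s\ge2$ be an integer with $20s\le d$. Put
\[
m=5s,\qquad K=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac d{4m}\Big\rfloor\Big\},\qquad
k=\Big\lfloor\frac n{2K}\Big\rfloor,\qquad a=6k+\frac{8n}{\kappa-1}.
\]
Fix a unit vector $e\in\C^m$, and define $\beta>0$ by $(L-\mu)\beta^2/(8na)=\Delta/K$. Block $j$ receives $k$ hidden components
\[
\frac{L-\mu}8\big(\|x_j\|^2+\|y_j\|^2-\re x_j^*U_iy_j\big)+\frac\mu2\|\vx\|^2,
\]
each with its own $U_i$, and $k$ copies of
\[
\frac{L-\mu}8\Big(2\|x_j\|^2+2\|y_j\|^2-2\re x_j^*y_j-\frac\beta k\re e^*x_j\Big)+\frac\mu2\|\vx\|^2 .
\]
The remaining $n-2Kk$ components equal $\frac\mu2\|\vx\|^2$.
\end{defn}

\begin{prop}\label{prop:two}
These functions form an instance, and $Kk\ge n/4$. For suitable functions $\err_j$ as in Lemma~\ref{lem:base}, the left side of \eqref{eq:hyp} is at most $4s\log(3a)$.
\end{prop}

\begin{proof}
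The Hessians of the brackets have eigenvalues in $[1,6]$, so $\mu I\preceq A_i\preceq LI$. Also $k\ge n/(4K)$, because $n/(2K)\ge1$.

Write $u=(x_j,y_j)$ and $b=(e,0)$. Let $B=2kI+\sum_iU_i$, with the sum over the components hidden in block $j$. The part of $f$ that depends on $u$ is
\[
\frac{L-\mu}{8n}\Big(\frac12u^*Au-\beta\re b^*u\Big),\qquad A=\begin{pmatrix}aI&-B\\-B^*&aI\end{pmatrix}.
\]
Let $\err_j$ be its excess over its minimum:
\[
\err_j=\frac{L-\mu}{16n}(Au-\beta b)^*A^{-1}(Au-\beta b).
\]
Since $\|B\|\le3k\le a/2$, the spectrum of $A$ lies in $[a/2,3a/2]$. Hence
\[
\frac\Delta{3K}\|Au/\beta-b\|^2\le\err_j\le\frac\Delta K\|Au/\beta-b\|^2 .
\]
The upper bound at $u=0$ gives $f(0)-f^*\le\Delta$.

Now fix all unitaries except $U_i$. The matrix $C=B-U_i$ has singular values in $[k+1,3k-1]$, so Lemma~\ref{lem:vol} applies. If $u$ is computed from $s-2$ products, the two further products $U_i^*x_j$ and $U_iy_j$ put $u$ in $\ran Z_s\times\ran V_s$. Then $\err_j\ge\Delta\Phi^2/(3K)$, and the claim follows.
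\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We have
\[
\min\{\Tv,d+\Th,nd\}\le\min\{\Tv,d\}+\min\{\Tv,\Th,nd\}.
\]
By Theorem~\ref{thm:one}, it remains to show $T^*=\Omega(\min\{\Tv,\Th,nd\})$. Let $s=\lfloor c\min\{\Tv,\Th,nd\}/n\rfloor$ for a small absolute constant $c\le1/20$. By Lemma~\ref{lem:n} we may assume $s\ge2$. Note that $20s\le d$ and $s\le\ell$.

In Definition~\ref{def:two}, either $K=\lfloor n/2\rfloor$ and $k=1$, or $K\ge d/(40s)$ and $k\le20n\ell/d$. Thus $3a\le18+360n\ell/d+48n/\kappa$. For an absolute constant $c'$,
\[
\log(3a)\le c'\max\Big\{\log\Big(2+\frac{n\ell}d\Big),\ \log\Big(1+\sqrt{\frac n\kappa}\Big)\Big\}=\frac{c'n\ell}{\min\{\Tv,\Th\}} .
\]
So $4s\log(3a)\le4cc'\ell\le\ell/80$ when $c$ is small enough. Proposition~\ref{prop:two} and Lemma~\ref{lem:base} give $T^*\ge ns/96$.
\end{proof}

\subsection{Critical Dimension and Convex Case}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
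The first claim follows from Theorem~\ref{thm:one} and \cite{AZ}. For the second, $x\mapsto x/\log(2+x/d)$ is increasing and $n\ell\le\sqrt2\,T_0$. So $\Th=O(T_0/\log(2+T_0/d))$. The same bound holds for $d$ when $d\le T_0$. Apply Theorem~\ref{thm:upper}, using $\log(n\kappa)=O(\log\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Apply Theorem~\ref{thm:one} with $\Delta=8\eps$ and $\mu=16\eps/B^2$. Then $\kappa\ge2$, the minimizer has squared norm at most $2\Delta/\mu=B^2$, and $\Tv\ge\sqrt{n\kappa}=\frac B4\sqrt{nL/\eps}$.
\end{proof}

\section{Conclusion and Future Work}

The rate of accelerated variance reduction is optimal among all randomized PIFO algorithms, already on quadratics of dimension proportional to the number of queries. In smaller dimensions the complexity of quadratic instances is described by $\Psi$.

Two questions remain open here. First, we do not know whether the additive term in Theorem~\ref{thm:upper} can be removed. It matters only when $\Psi/n$ is at most polylogarithmic in $n\kappa$. Second, our lower bounds apply to general smooth strongly convex components, but the algorithm of Appendix~\ref{app:C} does not. The larger class may be harder when $d\ll\Tv$.

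\begin{thebibliography}{99}\small
\bibitem{AB} A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. ICML, 2015.
\bibitem{AZ} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.
\bibitem{AS} Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. NeurIPS, 2016.
\bibitem{BBH} A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. Invent.\ Math., 2023. arXiv:2108.06312.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{CEMMU} C. Chen, E. Epperly, M. Mahoney, R. Meyer and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
\bibitem{CDDR} S. Chenakkod, M. Derezi\'nski, X. Dong and M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. STOC, 2024.
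\bibitem{Def} A. Defazio. A simple practical accelerated method for finite sums. NeurIPS, 2016.
\bibitem{DEM} M. Derezi\'nski, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. COLT, 2026. arXiv:2602.04842.
\bibitem{FTU} Z. Frangella, J. Tropp and M. Udell. Randomized Nystr\"om preconditioning. arXiv:2110.02820, 2021.
\bibitem{GLB} R. Gower, N. Le Roux and F. Bach. Tracking the gradients using the Hessian: a new look at variance reducing stochastic methods. AISTATS, 2018.
\bibitem{HXZ} Y. Han, G. Xie and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. JMLR, 2024. arXiv:2103.08280.
\bibitem{HLOY} R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. NeurIPS, 2018.
\bibitem{KLMMS} M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS, 2014.
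\bibitem{LZ} G. Lan and Y. Zhou. An optimal randomized incremental gradient method. arXiv:1507.02000, 2015.
\bibitem{LMP} M. Li, G. Miller and R. Peng. Iterative row sampling. FOCS, 2013.
\bibitem{PTJ} Y. Peng, Z. Tang and W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{Sh} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{NF} B. Sz.-Nagy and C. Foias. \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\bibitem{XLZ} G. Xie, L. Luo and Z. Zhang. A general analysis framework of lower complexity bounds for finite-sum optimization. arXiv:1908.08394, 2019.
\end{thebibliography}

\appendix

\section{Detailed Proofs for Section~\ref{sec:frame}}\label{app:A}

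We use the following classical fact. If $g$ is a polynomial in one complex variable with values in a complex Euclidean space, then $\log\|g\|$ is subharmonic. So, for a uniform phase $\omega$,
\begin{equation}\label{eq:sub}
r\mapsto\E\log\|g(r\omega)\|\quad\text{is nondecreasing on }[0,\infty).
\end{equation}
In particular $\E\log\|g(\omega)\|\ge\log\|g(0)\|$. Reversing the order of the coefficients gives the same bound with the top coefficient in place of $g(0)$. We also use Lemmas \ref{lem:beta} and \ref{lem:shift} from Appendix~\ref{app:B}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
At time $t$, write $V=V_t$, $Z=Z_t$, $v=v_{t+1}$, $z=z_{t+1}$, and
\[
Y=V-\rho Z,\qquad \tilde Y=V-\rho P_eZ .
\]
For $Q\in\{V,Z\}$ define
\[
D(Q)=\max_{\|w\|=1}\big|\det\big([w,Q]^*[e,Y]\big)\big| .
\]
If $Q^*Y$ is invertible, taking a Schur complement gives
\begin{equation}\label{eq:schur}
D(Q)=|\det Q^*Y|\cdot\|e-Y(Q^*Y)^{-1}Q^*e\| .
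\end{equation}
The columns of $\tilde Y-Y$ are multiples of $e$, so the same formula holds with $\tilde Y$ in place of $Y$.

The matrices $V^*Y$ and $V^*\tilde Y$ are invertible because $\rho<1$. The matrix $Z^*Y=Z^*V-\rho I$ is almost surely invertible, by induction on $t$. Indeed, multiply the received vector by a phase $\omega$. The next determinant is then affine in $\omega$ or $\bar\omega$, with constant term $-\rho\det Z^*Y\neq0$, so it vanishes for at most one phase.

Our potential is
\[
\Phi_t=\frac{D_t}{\Gamma_t},\qquad D_t=D(Z),\qquad \Gamma_t=|\det V^*\tilde Y| .
\]
We have $D_0=\Gamma_0=1$, and we set $\Phi=\Phi_s$.

\medskip\noindent\emph{Step 1: comparison of $D(Z)$ and $D(V)$.}
Let $\Pi=I-Y(Z^*Y)^{-1}Z^*$, the projection onto $Z^\perp$ along $\ran Y$. Let $N:V^\perp\to Z^\perp$ be its restriction. (Its inverse is essentially the characteristic function of the partial isometry $ZV^*$; see \cite{NF}.)

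For $u\in V^\perp$, write $Nu=u-Ya$. Then $Nu-\rho Za=u-Va$, and both sides are orthogonal sums. Hence
\[
\|Nu\|^2=\|u\|^2+(1-\rho^2)\|a\|^2 .
\]
So all singular values of $N$ are at least $1$, and $\|N\|\le|\det N|$, with the determinant taken in orthonormal bases. If the columns of $V_\perp$ are an orthonormal basis of $V^\perp$, column operations give
\[
|\det V^*Y|=|\det[Y,V_\perp]|=|\det[Y,\Pi V_\perp]|=|\det Z^*Y|\,|\det N| .
\]
The vector $r=e-Y(V^*Y)^{-1}V^*e$ lies in $V^\perp$ and satisfies $Nr=\Pi e$. By \eqref{eq:schur},
\[
D(Z)=|\det Z^*Y|\,\|Nr\|\le|\det V^*Y|\,\|r\|=D(V).
\]

\medskip\noindent\emph{Step 2: the potential bounds the residual.}
Let $a_0=(V^*\tilde Y)^{-1}V^*e$ and $\tilde r=e-\tilde Ya_0\in V^\perp$. Formula \eqref{eq:schur} for $\tilde Y$ reads $D(V)=\Gamma_t\|\tilde r\|$. So Step 1 gives $\Phi_t\le\|\tilde r\|$. Taking norms in $\tilde r+Va_0=e+\rho P_eZa_0$ yields
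\[
\|\tilde r\|^2+\|a_0\|^2\le1+\rho^2\|a_0\|^2 .
\]
Thus $\Phi_t\le1$.

Now let $x=Va$, $c=e^*x$ and $\xi=P_e(x-\rho Ux)$. Then $\tilde Ya=ce+\xi$. With $a'=a-ca_0$, this becomes $Va'-c\tilde r=\xi+\rho P_eZa'$. Therefore
\[
\|a'\|^2+|c|^2\|\tilde r\|^2\le(\|\xi\|+\rho\|a'\|)^2\le\frac{\|\xi\|^2}{1-\rho^2}+\|a'\|^2 .
\]
This proves $\|\xi\|^2\ge(1-\rho^2)\Phi_t^2|c|^2$.

\medskip\noindent\emph{Step 3: the denominator.}
Let $\E_t$ denote expectation given the first $t$ steps. Multiply the received vector by $\omega\in\C$ in
\[
\det\big(I-\rho[V,v]^*P_e[Z,z]\big).
\]
The result is affine in $\omega$ or $\bar\omega$. It has no zero for $|\omega|\le1$, since the subtracted matrix then has norm at most $\rho$. At $\omega=0$ the matrix is block triangular and the determinant has modulus $\Gamma_t$. The mean value property of harmonic functions gives
\begin{equation}\label{eq:den}
\E_t\log\Gamma_{t+1}=\log\Gamma_t .
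\end{equation}

\medskip\noindent\emph{Step 4: the numerator.}
Put $p=m-t\ge3$ and $g=\Pi e\in Z^\perp$, so that $D_t=|\det Z^*Y|\,\|g\|$. Take the Schur complement of $Z^*Y$ in the determinant that defines $D_{t+1}$. Since $\Pi z=z$, we obtain
\begin{align*}
D_{t+1}&=|\det Z^*Y|\max_{\|w\|=1}\big|\det\big([w,z]^*[g,\,Nv-\rho z]\big)\big|\\
&=|\det Z^*Y|\cdot\|\rho g_\perp+FNv\|,
\end{align*}
where $g_\perp=(I-zz^*)g$ and $F=(z^*g)I-gz^*$.

In a forward step, replacing $z$ by $\omega z$ with $|\omega|=1$ fixes $g_\perp$ and multiplies $F$ by $\bar\omega$. Also $\|g_\perp\|=\|g\|\dist(z,\C g)$. By \eqref{eq:sub} and Lemma~\ref{lem:beta},
\[
\E_t\log\|\rho g_\perp+FNv\|^2\ge\E_t\log\|\rho g_\perp\|^2\ge\log(\rho^2\|g\|^2)-\frac1{p-1}.
\]

In a backward step, $z$ is fixed and $v$ is uniform. Let $\mathcal E=Z^\perp\cap z^\perp$, which has dimension $p-1$ and contains $g_\perp$. The map $F$ sends $Z^\perp$ into $\mathcal E$ and acts on $\mathcal E$ as multiplication by $z^*g$. Since $NN^*\succeq I$ on $Z^\perp$, we get $(FN)(FN)^*\succeq|z^*g|^2I$ on $\mathcal E$. Lemma~\ref{lem:shift} gives
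\[
\E_t\log\|\rho g_\perp+FNv\|^2\ge\log(\rho^2\|g_\perp\|^2+|z^*g|^2)-\frac2{p-2}\ge\log(\rho^2\|g\|^2)-\frac2{p-2}.
\]

Combining either case with \eqref{eq:den},
\[
\E_t\log\Phi_{t+1}^2\ge\log\Phi_t^2-2\log\frac1\rho-\frac2{m-t-2}.
\]
All the $\log\Phi_t$ are nonpositive, so we may take expectations and sum over $t<s$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:vol}}]
Clearly $\Phi\le\|b\|=1$. Let $\nu_t$ be the norm of the exterior product of the $2t+1$ vectors
\[
b,\qquad A(0,v_j)=(-Cv_j-z_j,\ av_j),\qquad A(z_j,0)=(az_j,\ -C^*z_j-v_j)\qquad(j\le t).
\]
These vectors are determined by the first $t$ steps. Their span lies in $\mathcal E_1\times\mathcal E_2$, where $\mathcal E_1,\mathcal E_2$ are its projections onto the two factors. Each has dimension at most $2t+1$. Let $Q_1,Q_2$ be the orthogonal projections onto $\mathcal E_1^\perp,\mathcal E_2^\perp$. Orthogonal projections do not increase volume. So, with $v=v_{t+1}$ and $z=z_{t+1}$,
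\[
\nu_{t+1}\ge\nu_t\,\big\|\big(-Q_1(Cv+z),\ aQ_2v\big)\wedge\big(aQ_1z,\ -Q_2(C^*z+v)\big)\big\| .
\]
Multiply the received vector by $\omega$. The exterior product becomes a polynomial of degree at most two in $\omega$. Its coefficient of $\omega^2$ is
\begin{align*}
(-Q_1z,0)\wedge(aQ_1z,-Q_2C^*z)&\quad\text{in a forward step},\\
(-Q_1Cv,aQ_2v)\wedge(0,-Q_2v)&\quad\text{in a backward step}.
\end{align*}
These have norms $\|Q_1z\|\,\|Q_2C^*z\|$ and $\|Q_1Cv\|\,\|Q_2v\|$.

Because $\sigma_{\min}(C)\ge1$, each factor is at least the distance from the received vector to a fixed subspace of dimension at most $2t+1$. For example, $\|Q_1Cv\|\ge\dist(v,C^{-1}\mathcal E_1)$. By Lemma~\ref{lem:beta}, the expected logarithm of each squared factor is at least $-(2t+1)/(m-3t-1)\ge-1$.

The top-coefficient form of \eqref{eq:sub} now gives $\E\log\nu_s^2\ge-2s$. On the other hand, $\|A\|\le3a/2$, so Hadamard's inequality gives $\nu_s\le\Phi\,(3a/2)^{2s}$. Hence
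\[
\E\log\Phi^{-2}\le2s+4s\log(3a/2)\le4s\log(3a).\qedhere
\]
\end{proof}

\section{Results about Random Vectors}\label{app:B}

\begin{lemma}\label{lem:beta}
Let $v$ be uniform on the unit sphere of a $p$-dimensional subspace $\mathcal S\subseteq\C^m$. If $\mathcal E\subseteq\C^m$ is a fixed subspace of dimension at most $j$, where $1\le j<p$, then $\E\log\dist(v,\mathcal E)^2\ge-j/(p-j)$.
\end{lemma}

\begin{proof}
Project $v$ onto a $(p-j)$-dimensional subspace of $\mathcal S\cap\mathcal E^\perp$. The squared norm of the projection is at most $\dist(v,\mathcal E)^2$ and has law $\mathrm{Beta}(p-j,j)$. Its expected logarithm is $-\sum_{i=p-j}^{p-1}1/i$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $v$ be uniform on the unit sphere of $\C^p$, $p\ge3$. Let $a\in\C^{p-1}$, and let $B:\C^p\to\C^{p-1}$ satisfy $BB^*\succeq\sigma^2I$ with $\sigma\ge0$. Then
\[
\E\log\|a+Bv\|^2\ge\log(\|a\|^2+\sigma^2)-\frac2{p-2}.
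\]
\end{lemma}

\begin{proof}
By the singular value decomposition, we may assume $Bv=(\sigma_jv_j)_{j<p}$ with every $\sigma_j\ge\sigma$. The law of $v$ is invariant under a phase change of any one coordinate. By \eqref{eq:sub}, the expectation is therefore nondecreasing in each $\sigma_j$.

Lower every $\sigma_j$ to $\sigma$. Rotate the first $p-1$ coordinates so that $a$ lies on the first axis, and then lower $\sigma_1$ to $0$. With $X=\sum_{j=2}^{p-1}|v_j|^2\le1$, what remains is
\[
\E\log(\|a\|^2+\sigma^2X)\ge\log(\|a\|^2+\sigma^2)+\E\log X .
\]
Apply Lemma~\ref{lem:beta} with $j=2$.
\end{proof}

The upper bound uses an inequality of Bandeira, Boedihardjo and van Handel \cite[Corollary 2.2, Lemma 2.5 and Remark 2.6]{BBH}. Let $X$ be a real matrix with centered jointly Gaussian entries and at most $p$ rows and columns, where $p\ge2$. Then
\begin{equation}\label{eq:bbh}
\E\|X\|=O\big(\sigma(X)+v(X)\log^{3/2}p\big).
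\end{equation}
Here $\sigma(X)^2=\max\{\|\E XX^\top\|,\|\E X^\top X\|\}$, and $v(X)^2$ is the norm of the covariance matrix of the entries. Related inequalities were used in \cite{CDDR} to remove logarithms from subspace embeddings.

\begin{lemma}\label{lem:cov}
There is an absolute constant $\delta\in(0,1)$ with the following property. Let $w_r\sim N(0,\Sigma_r)$, $1\le r\le R$, be independent vectors in $\R^d$ with $\Sigma=\sum_r\Sigma_r\preceq I$. Let $u\ge\log(2d+R)$. If $\tr\Sigma_r\le\delta$ and $\|\Sigma_r\|\le\delta/u^3$ for all $r$, then $\|\sum_rw_rw_r^\top-\Sigma\|\le1/2$ with probability at least $1-e^{-u}$.
\end{lemma}

\begin{proof}
The matrix $X=[w_1,\dots,w_R]$ has $\sigma(X)\le1$ and $v(X)^2\le\delta/u^3$. So $\E\|X\|=O(1)$ by \eqref{eq:bbh}. Gaussian concentration gives
\[
\E\max_r\|w_r\|\le\sqrt\delta+v(X)\sqrt{2\log R}=O(\sqrt\delta).
\]
Let $X'$ be an independent copy of $X$. The matrices $X_\pm=(X\pm X')/\sqrt2$ are again independent copies, and $XX^\top-X'X'^\top=X_+X_-^\top+X_-X_+^\top$. By Jensen's inequality, $\E\|XX^\top-\Sigma\|\le2\E\|X'X^\top\|$. Given $X$, the matrix $X'X^\top$ is Gaussian, with
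\[
\sigma(X'X^\top)\le\max_r\|w_r\|+\sqrt\delta\,\|X\|,\qquad v(X'X^\top)\le\sqrt{\delta/u^3}\,\|X\| .
\]
So \eqref{eq:bbh} gives $\E\|XX^\top-\Sigma\|=O(\sqrt\delta)$. Choose $\delta\le1/200$ so that this is at most $1/10$.

The function
\[
\phi(X)=\max_{\|x\|=1}\Big|\big(\|X^\top x\|^2+1-x^\top\Sigma x\big)^{1/2}-1\Big|
\]
is $1$-Lipschitz in the Frobenius norm, and $\phi\le\|XX^\top-\Sigma\|\le\phi(2+\phi)$. By Gaussian concentration, $\phi\le1/5$ except with probability at most $\exp(-u^3/(200\delta))\le e^{-u}$. In that case $\phi(2+\phi)<1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:C}

Querying each component at $0$ and at the coordinate vectors reveals the instance, so $T^*\le n(d+1)$. We also know that $T^*=O(n+\Tv)$. Put $\zeta=\log(nd\kappa)$. Considering $d\le n^2$ and $d>n^2$ separately shows that $n\zeta^4=O(d+n\log^4(n\kappa))$. It therefore suffices to prove
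\[
T^*=O(d+\Th+n\zeta^4).
\]

The algorithm combines leverage-score sampling along a decreasing regularization path \cite{LMP,KLMMS}, Nystr\"om approximation \cite{FTU}, and SVRG with a Hessian control variate \cite{GLB}. The proximal oracle supplies the factors needed for sampling. Reusing the samples along the path keeps the cost linear in $d$.

First query all components at $0$ to learn the $b_i$. After that, one query gives $A_iv$. One query also gives $(A_i+\sigma I)^{-1}v=\prox^{1/\sigma}_{f_i}((v-b_i)/\sigma)$ for any $\sigma>0$. Let $S=\sum_iA_i$, and let $u=c_0\zeta$ for a large absolute constant $c_0$.

We use the standard Gaussian trace estimator. For a fixed matrix $B$, the average of $\|Bg\|^2$ over $O(u)$ fresh standard Gaussian vectors is within a factor $1\pm1/10$ of $\|B\|_F^2$, except with probability $e^{-u}$. This follows from Bernstein's inequality.

Below, this estimate and Lemma~\ref{lem:cov} are applied $O(n\zeta^2)$ times, always with $R=O(nd+n\zeta u^3)$. For large $c_0$ we therefore have $u\ge\log(2d+R)$, and all the applications succeed together with probability at least $5/6$. We count queries on this event. The algorithm stops if it would exceed that count.

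\medskip\noindent\textbf{Step 1: an accessible factorization.}
For each pair $\alpha=(i,\sigma)$ with $\sigma\in\{2^j\mu:0\le j\le\lfloor\log_2\kappa\rfloor\}$, put
\[
C_\alpha=\sigma^{3/2}A_i(A_i+\sigma I)^{-2},\qquad M=\sum_\alpha C_\alpha^2 .
\]
There are $O(n\zeta)$ pairs, and a product with $C_\alpha$ costs three queries.

An eigenvalue $\lambda$ of $A_i$ corresponds to the eigenvalue $\lambda r/(1+r)^4$ of $C_\alpha^2$, where $r=\lambda/\sigma$. Some $\sigma$ gives $r\in[1,2)$, and then $r/(1+r)^4\ge2/81$. Also $r/(1+r)^4\le\min\{r,r^{-3}\}$, and these bounds sum to less than $4$ over the values of $\sigma$. Hence
\[
S/41\preceq M\preceq4S .
\]

\medskip\noindent\textbf{Step 2: a preconditioner.}
Let $\lambda_h=4nL2^{-h}$ and $M_h=M+\lambda_hI$. Let $J=O(\zeta)$ be the first index with $\lambda_J\le n\mu$. We construct matrices with
\begin{equation}\label{eq:inv}
M_h/4\preceq P_h\preceq3M_h\qquad(0\le h\le J),
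\end{equation}
starting from $P_0=\lambda_0I$. The scores $\tau_{\alpha,h}=\tr(C_\alpha M_h^{-1}C_\alpha)$ are nondecreasing in $h$, and $\sum_\alpha\tau_{\alpha,h}\le d$.

Suppose that $P_{h-1}$ is known. Then $W=P_{h-1}^{-1/2}M_hP_{h-1}^{-1/2}$ has spectrum in $[1/6,4]$. Fix once and for all a polynomial $\pi$ with $|x\pi(x)^2-1|\le1/10$ on this interval, and let $X=P_{h-1}^{-1/2}\pi(W)$. Then $\|C_\alpha X\|_F^2$ is within a factor $1\pm1/10$ of $\tau_{\alpha,h}$. For one vector $g$, computing $C_\alpha Xg$ for all $\alpha$ costs $O(n\zeta)$ queries. So trace estimation, followed by multiplication by $5/4$, gives numbers $\hat\tau_\alpha\in[\tau_{\alpha,h},2\tau_{\alpha,h}]$ with $O(n\zeta^2)$ queries.

Let $g_{\alpha,r}$, $r\ge1$, be a separate array of independent standard Gaussian vectors, shared by all stages. For a vector $\bm s=(s_\alpha)$ of positive integers, define
\[
Q_h(\bm s)=\lambda_hI+\sum_\alpha\frac1{s_\alpha}\sum_{r\le s_\alpha}(C_\alpha g_{\alpha,r})(C_\alpha g_{\alpha,r})^\top .
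\]
Set $P_h=Q_h(\bm s)$ with $s_\alpha=\lceil(\hat\tau_\alpha+u^3)/\delta\rceil$.

These counts depend on the shared samples, so we compare them with the deterministic counts $s^*_\alpha=\lceil(\tau_{\alpha,h}+u^3)/\delta\rceil$. Since $s_\alpha^*\le s_\alpha\le2s_\alpha^*$,
\[
\tfrac12Q_h(\bm s^*)\preceq P_h\preceq2Q_h(2\bm s^*).
\]
Lemma~\ref{lem:cov} applies to the vectors $M_h^{-1/2}C_\alpha g_{\alpha,r}/\sqrt{s_\alpha^*}$ with $r\le s_\alpha^*$, and likewise with $2\bm s^*$. It places both $Q_h(\bm s^*)$ and $Q_h(2\bm s^*)$ between $\frac12M_h$ and $\frac32M_h$. This proves \eqref{eq:inv}.

Each vector $C_\alpha g_{\alpha,r}$ is computed only once. By monotonicity of the scores, the number computed over all stages is at most
\[
\sum_\alpha2\lceil(\tau_{\alpha,J}+u^3)/\delta\rceil=O(d+n\zeta^4).
\]
Since $S/41\preceq M_J\preceq5S$, the matrix $P=P_J/15$ satisfies $P\preceq S\preceq c_1P$ with $c_1=2460$.

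Put $H_i=P^{-1/2}A_iP^{-1/2}$, $H=\sum_iH_i$ and $b=P^{-1/2}\sum_ib_i$. Then $I\preceq H\preceq c_1I$. In the variable $y=P^{1/2}\vx$, with $y^*=H^{-1}b$,
\[
f(\vx)-f^*=\frac1{2n}(y-y^*)^\top H(y-y^*).
\]
Let $\chi=\sqrt{n\ell/d}$. If $\chi<16$, gradient descent in $y$ finishes with $O(n\ell)=O(d)$ queries. If $\chi\ge16$, then $\chi d=n\ell/\chi=O(\Th)$. If in addition $\chi>n$, reading the whole instance is within budget. So assume $16\le\chi\le n$.

\medskip\noindent\textbf{Step 3: approximating the components.}
Since $\|H_i^{1/2}g\|^2=g^\top H_ig$, trace estimation gives $t_i\in[\tr H_i,2\tr H_i]$ for all $i$ with $O(nu)$ queries. Draw a standard Gaussian $d\times s_i$ matrix $G_i$, where $s_i=\lceil(\chi t_i+u^3)/\delta\rceil$, and compute $H_iG_i$. As $\sum_i\tr H_i\le c_1d$, this costs $O(\chi d+nu^3)$ queries in total. Define
\[
\hat H_i=H_iG_i(G_i^\top H_iG_i)^\dagger G_i^\top H_i,\qquad R_i=H_i-\hat H_i=H_i^{1/2}\Pi_iH_i^{1/2},
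\]
where $\Pi_i$ is the orthogonal projection onto $\ker(G_i^\top H_i^{1/2})$. The matrix $\hat H_i$ is known, so a product with $R_i$ costs one query.

Apply Lemma~\ref{lem:cov} to the columns of $(H_i+I/\chi)^{-1/2}H_i^{1/2}G_i/\sqrt{s_i}$. It gives
\[
H_i-s_i^{-1}H_i^{1/2}G_iG_i^\top H_i^{1/2}\preceq\tfrac12(H_i+I/\chi).
\]
Multiplying by $\Pi_i$ on both sides shows that $\|R_i\|=\|\Pi_iH_i\Pi_i\|\le1/\chi$. Since $0\preceq R_i\preceq H_i$, we conclude that $\sum_iR_i^2\preceq(c_1/\chi)I$.

\medskip\noindent\textbf{Step 4: variance-reduced epochs.}
Condition on the preceding steps. Let $\hat H=\sum_i\hat H_i$ and $\eta=\sqrt\chi/(4c_1n)\le1/c_1$. An epoch starts at a point $y_0$ and computes $Hy_0$ with $n$ queries. It then takes $8c_1n$ steps
\[
y_{j+1}=y_j-\eta\big(Hy_0-b+(\hat H+nR_{i_j})(y_j-y_0)\big),
\]
with independent uniform indices $i_j$. The bracket has conditional mean $H(y_j-y^*)$ and variance at most $(c_1n/\chi)\|y_j-y_0\|^2$. Thus $e_j=\E\|y_j-y^*\|^2$ satisfies
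\[
e_{j+1}\le(1-\eta)e_j+\frac\eta{2\sqrt\chi}(e_j+e_0)\le\Big(1-\frac\eta2\Big)e_j+\frac\eta{2\sqrt\chi}\,e_0 .
\]
One epoch therefore costs $O(n)$ queries and multiplies the expected squared distance by at most $e^{-\sqrt\chi}+\chi^{-1/2}\le\chi^{-1/4}$.

After $p$ epochs from the origin, $\E f(\hat\vx)-f^*\le c_1\chi^{-p/4}\Delta$. This is at most $\eps/6$ for some $p=O(1+\ell/\log\chi)$, at a cost of $O(n+\Th)$ queries. By Markov's inequality the epochs fail with probability at most $1/6$. The total failure probability is at most $1/3$, and the total number of queries is $O(d+\Th+n\zeta^4)$. \qed

\end{document}
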